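# The limit law of score-based undersmoothing for inverse probability weighted estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverse probability weighted estimator can be made efficient by undersmoothing a highly adaptive lasso fit of the propensity score. To choose the amount of undersmoothing without the efficient influence function, Ertefaie, Hejazi and van der Laan minimize a sum of held-out scores divided by the $L_1$-norm of the fit. We ask which fit this criterion selects, and answer the question exactly for one continuous covariate. The selected norm diverges at rate $n^{1/4}$, which is precisely the rate at which efficiency breaks down. The cross-fitted estimator is root-$n$ consistent, but its limit is the efficient normal law plus an independent random shift of fixed sign. The shift is an explicit functional of Brownian motions and grows as the square root of the number of folds. We also show that the training-sample estimator has the opposite shift. The average of the two estimators is therefore efficient, with the same selector and no outcome model.

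## 1 Introduction

Weighting by a nonparametrically estimated propensity score can attain the efficiency bound if the estimate is undersmoothed (Hirano et al., 2003). Ertefaie et al. (2020) developed this approach for the highly adaptive lasso, building on van der Laan et al. (2019). They gave two rules for choosing the $L_1$-norm bound. The first uses an outcome regression and the efficient influence function. The second, the score-based selector, uses neither, so it is the rule that delivers the main practical advantage claimed for the method. Its support comes from a heuristic argument and simulations.

Related work studies efficient plug-in estimation with an enlarged norm bound (Qiu et al., 2021). It also extends undersmoothed weighting to continuous treatments (Hejazi et al., 2022), regimen-response curves (Ertefaie et al., 2023) and intensive longitudinal designs (Wolf et al., 2026). The efficiency theorems in this literature impose conditions on the selected fit. We know of no result that determines what the score-based selector selects. The difficulty is that the criterion is a sum over the active basis functions. Convergence rates do not suffice: one needs the number and location of those functions along the whole regularization path.

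With one covariate, the highly adaptive lasso is a taut string (Mammen and van de Geer, 1997; Dümbgen and Kovac, 2009). The Brownian taut string was studied by Lifshits and Setterqvist (2015) and Schertzer (2018). Its energy constant $\pi^2/24$, which reappears below, was found by Lifshits and Podchishchailov (2024). The number of knots is not continuous under approximation by Brownian motion, so we count knots directly from the binary treatments. Our results are that

(i) the cross-fitted and training-sample estimators have equal and opposite second-order biases, which reach order $n^{-1/2}$ when the norm bound reaches order $n^{1/4}$;

(ii) the score-based selector chooses a bound of exactly this order, so that the cross-fitted estimator is in general neither efficient nor asymptotically normal; and

(iii) averaging the two estimators restores efficiency at the selected bound.

## 2 Preliminaries

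### 2.1 Notation and target parameter

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with binary treatment $A$ and a continuously distributed scalar covariate $W$. All procedures below depend on $W$ only through ranks, so we take $W$ uniform on $[0,1]$. Write $Pf=\int f\,dP$, and let $P_n$ be the empirical distribution. Put
$$G_0(w)=P_0(A=1\mid W=w),\qquad Q_0(w)=E(Y\mid A=1,W=w),$$
$$\sigma^2=G_0(1-G_0),\qquad \bar\sigma^2=\int_0^1\sigma^2 .$$
The target is $\psi_0=P_0Q_0$, the mean outcome under treatment given the usual identification conditions. Its efficient influence function is $D^\star=A(Y-Q_0)/G_0+Q_0-\psi_0$, with variance $\nu^2$. An estimator is efficient if it equals $\psi_0+P_nD^\star+o_p(n^{-1/2})$.

### 2.2 The highly adaptive lasso estimator

Sort a training sample of size $m$ so that $W_1<\dots<W_m$. Let $\phi_x(w)=1(w\ge x)$, $x_1=0$, and $x_j=W_j$ for $j\ge2$. For $\lambda>0$, the highly adaptive lasso maximizes the likelihood of the treatments over
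$$\operatorname{logit}G=\sum_{j=1}^m\beta_j\phi_{x_j},\qquad \|\beta\|_1\le\lambda .$$
As in Ertefaie et al. (2020), the norm includes the intercept $\beta_1$.

Let $g_i$ be the fitted value on the $i$th *cell* $[x_i,x_{i+1})$, the last cell ending at 1. Set $g_0=1/2$ and $\Delta_j=g_j-g_{j-1}$, which has the sign of $\beta_j$. Call $j$ a *knot* if $\Delta_j\ne0$. The gradient of the log-likelihood has entries $R_j=\sum_{i\ge j}(A_i-g_i)$ and is never zero. Hence $\|\beta\|_1=\lambda$, and there is a multiplier $r\in(0,m)$ such that
$$|R_j|\le r,\qquad R_j=r\operatorname{sgn}\Delta_j\ \text{ at every knot},\qquad R_{m+1}=0. \tag{1}$$

These are the optimality conditions for logistic regression with penalty $r\|\beta\|_1$. They are also those for minimizing $\frac12\sum_i(A_i-g_i)^2+r\sum_j|\Delta_j|$. Thus (1) has a unique solution $g(r)\in(0,1)^m$ for every $r>0$, and this solution is continuous in $r$. We write $\lambda(r)$ for the corresponding $\|\beta\|_1$.

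### 2.3 Cross-fitting and the score-based selector

Fix $V\ge2$ and split the data at random into $V$ equal folds, so that $m=n(1-1/V)$. Let $P^0_{n,v}$ and $P^1_{n,v}$ be the training and validation distributions of split $v$. Let $G_{\lambda,v}$ be the training fit and $\mathcal J_{\lambda,v}$ its set of knots. The cross-fitted estimator and its training-sample counterpart are
$$\hat\psi^{\rm cf}(\lambda)=\frac1V\sum_vP^1_{n,v}\frac{AY}{G_{\lambda,v}},\qquad \hat\psi^{\rm tr}(\lambda)=\frac1V\sum_vP^0_{n,v}\frac{AY}{G_{\lambda,v}} .$$
The score-based criterion, equation (6) of Ertefaie et al. (2020), is
$$M_n(\lambda)=\frac1V\sum_v\frac1\lambda\sum_{j\in\mathcal J_{\lambda,v}}|S_{\lambda,v}(x_j)|,\qquad S_{\lambda,v}(x)=P^1_{n,v}\,\phi_x\Big(\frac A{G_{\lambda,v}}-1\Big). \tag{2}$$
The selected bound $\lambda_n$ minimizes $M_n$ over $\lambda\ge\lambda_{\rm cv}$, where $\lambda_{\rm cv}$ minimizes the cross-validated negative log-likelihood.

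## 3 Methodology

We work throughout under two assumptions.

**Assumption 1.** $G_0:[0,1]\to(0,1)$ is continuously differentiable, and the distribution of $G_0(W)$ has no atoms.

**Assumption 2.** $Y$ is bounded, and $Q_0$ is càdlàg with bounded variation.

Positivity and finite variation norms therefore hold. Our first result describes an undersmoothed fit. Put $\kappa=\pi^2/24$, $r_0=m^{0.05}$ and $r_1=m^{0.31}$; these exponents are chosen for convenience.

**Lemma 1.** *Let $f$ have bounded variation. In probability, uniformly over $r\in[r_0,r_1]$ and intervals $I\subset[0,1]$,*
$$\frac{r^2}m\sum_{W_j\in I}f(W_j)\,1(\Delta_j\neq0)\to2\kappa\int_If\sigma^2, \tag{3}$$
$$\frac{r^3}m\sum_{W_j\in I}f(W_j)\,|\Delta_j|\to\kappa\int_If\sigma^4, \tag{4}$$
$$\frac{r^2}m\sum_{W_j\in I}f(W_j)\{g_j-G_0(W_j)\}^2\to\kappa\int_If\sigma^4, \tag{5}$$
*and $r^3\lambda(r)/m\to\kappa\bar\sigma^2$.*

The last limit expresses the squared-error scale $\kappa/r^2$ in terms of $\lambda$. Accordingly, define
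$$\rho_n(\lambda)=\kappa^{1/3}\Big(\frac{\lambda}{m\bar\sigma^2}\Big)^{2/3},\qquad b=P_0\{Q_0(1-G_0)^2\}.$$

**Theorem 1.** *Uniformly over $n^{0.1}\le\lambda\le n^{0.8}$,*
$$\hat\psi^{\rm cf}(\lambda)-\psi_0=P_nD^\star+\rho_n(\lambda)\{b+o_p(1)\}+o_p(n^{-1/2}),$$
$$\hat\psi^{\rm tr}(\lambda)-\psi_0=P_nD^\star-\rho_n(\lambda)\{b+o_p(1)\}+o_p(n^{-1/2}).$$

When $b\ne0$, either estimator is thus efficient along a sequence of bounds in this range if and only if $\lambda=o(n^{1/4})$. Cross-fitting reverses the sign of the bias and leaves its size unchanged. In the terminology of Newey and Robins (2018), $b\rho_n$ is a nonlinearity bias, and the own-observation bias is $-2b\rho_n$. The ratio is the one familiar from training and test error in linear regression (Mallows, 1973).

To describe the selector, let $B_1,\dots,B_V$ be independent standard Brownian motions with average $\bar B$. Define
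$$s(x)=\int_x^1\frac{1-G_0}{G_0},\qquad H(x)=\int_x^1(1-G_0)^2,\qquad Z_v(x)=\frac{V^{3/2}}{V-1}(B_v-\bar B)\{s(x)\},$$
$$K(t)=\frac1V\sum_v\int_0^1|Z_v(x)+tH(x)|\,\sigma^2(x)\,dx,\qquad \Gamma(t)=t^{-1/2}K(t).$$

**Theorem 2.** *Almost surely, $\Gamma$ has a unique minimizer $T\in(0,\infty)$. With $N$ standard normal and independent of $T$,*
$$\Big(n^{-1/4}\lambda_n,\ n^{1/2}\{\hat\psi^{\rm cf}(\lambda_n)-\psi_0\}\Big)\rightsquigarrow\Big(\frac{\sqrt{24}}{\pi}\,\frac{V-1}V\,\bar\sigma^2\,T^{3/2},\ \ \nu N+bT\Big).$$
*The same holds if $M_n$ is minimized over all $\lambda>0$.*

The mechanism is as follows. The criterion has about $n^{1/3}\lambda^{2/3}$ terms. Each term contains sampling noise of order $n^{-1/2}$ and a bias of order $(\lambda/n)^{2/3}$, so
$$M_n(\lambda)\asymp(n/\lambda)^{1/3}\{n^{-1/2}+(\lambda/n)^{2/3}\}.$$
This expression decreases for as long as the bias is negligible. The criterion can turn upwards only when the bias has become comparable to the standard error.

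Proofs are given in the Supplementary Material.

## 4 Estimation

### 4.1 Inference with the cross-fitted estimator

Let $T_0=K(0)/\int_0^1H\sigma^2$. Its mean is
$$ET_0=\frac V{(V-1)^{1/2}}\Big(\frac2\pi\Big)^{1/2}\frac{\int_0^1s^{1/2}\sigma^2}{\int_0^1H\sigma^2}.$$

**Corollary 1.** *We have $T_0/6\le T\le4T_0$. Suppose that $b\neq0$ and $\nu>0$, and consider a Wald interval centred at $\hat\psi^{\rm cf}(\lambda_n)$ and based on a consistent estimator of $\nu^2$. Then*

*(i) the limit $\nu N+bT$ is not normal, and the limiting coverage is strictly below the nominal level;*

*(ii) the limiting coverage tends to zero as $V\to\infty$; and*

*(iii) for fixed $V$, the limiting coverage for the outcome $Y+y$ tends to zero as $|y|\to\infty$.*

Normalizing the weights removes the dependence on $y$, but not the bias. Applying Theorem 2 to the outcomes $Y-\psi_0$ and $1$ shows that the stabilized estimator has the same limit, with $b$ replaced by $\operatorname{cov}\{Q_0,(1-G_0)^2\}$.

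The selected fits do satisfy the undersmoothing conditions of Ertefaie et al. (2020). Their active in-sample scores have size $r/m=O_p(n^{-3/4})$. Their knots are $o_p(n^{-1/4})$ apart, by the remark ending Section S1, so the active span approximates a Lipschitz $Q_0/G_0$ at the required rate. Theorem 2 of the arXiv version of that paper asserts efficiency of the cross-fitted estimator under these conditions while allowing the norm to diverge. It therefore needs a growth restriction. Its proof relies on a propensity score error of $o_p(n^{-1/4})$, whereas the selected fits have error of exact order $n^{-1/4}$.

### 4.2 A symmetrized estimator

Theorem 1 gives a correction that needs no further fitting:
$$\hat\psi^{\rm sym}(\lambda)=\tfrac12\{\hat\psi^{\rm cf}(\lambda)+\hat\psi^{\rm tr}(\lambda)\}.$$
This is again an inverse probability weighted estimator. The weight of a treated unit is half its held-out inverse propensity score plus half the mean of its $V-1$ in-sample inverse propensity scores. The weights are positive and do not involve the outcome.

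**Corollary 2.** *For every fixed $V\ge2$, $\hat\psi^{\rm sym}(\lambda_n)$ is efficient. The same holds for any data-dependent bound that is $O_p(n^{1/4})$ and exceeds $n^{0.1}$ with probability tending to one.*

### 4.3 Scope

One covariate is enough to show that the score-based selector does not give efficiency in general. We have not proved the limit law or the correction for several covariates, nor for a constant propensity score, which Assumption 1 excludes. Theorem 2 does not concern the selector based on the efficient influence function. All our results are asymptotic, and we report no simulations.

# Supplementary Material

Positive constants $c,C$ may change from line to line. They depend only on $P_0$, $V$ and any fixed weight function. Inequalities are asserted for large $n$, and "with high probability" means with probability tending to one.

## S1 Proof of Lemma 1

### S1.1 Reduction to a fixed design

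Put $p_i=G_0(i/m)$. Let $\mathbb P$ be the law of the sorted training pairs $(W_i,A_i)$. Under a second law $\tilde{\mathbb P}$, let the $A_i$ be independent Bernoulli$(p_i)$ variables, independent of the uniform order statistics $W_i$. Then
$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le C\sum_iE(W_i-i/m)^2\le C.$$
For any event $E$, we have $\mathbb P(E)\log\{1/\tilde{\mathbb P}(E)\}\le \mathrm{KL}+\log2$. Convergence in probability therefore transfers from $\tilde{\mathbb P}$ to $\mathbb P$. In this section we work under $\tilde{\mathbb P}$.

By Hoeffding's inequality, the event
$$E_0=\Big\{\Big|\sum_{i\in J}(A_i-p_i)\Big|\le3(|J|\log m)^{1/2}\text{ for every interval of indices }J\Big\}$$
has probability at least $1-2m^{-16}$.

### S1.2 The regularization path

A *block* is a maximal run of indices on which $g$ is constant. Part (i) of the next lemma is the fusion property of Friedman et al. (2007), adapted to a penalized intercept.

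**Lemma S1.** *(i) The path $g(r)$ is piecewise affine, with $|dg_i/dr|\le2$. If $j$ is a knot at $r'$ and $r<r'$, then $j$ is a knot of the same sign at $r$. The interval between $g_{j-1}$ and $g_j$ at $r$ contains the one at $r'$.*

*(ii) For Lipschitz $\omega$ and $\omega_i=\omega(i/m)$, except at finitely many $r$,*
$$\frac d{dr}\sum_i\omega_i(g_i-p_i)^2=-2\sum_j\omega_j|\Delta_j|+O(1).$$

*Proof.* Let the knots be $j_1<\dots<j_q$, with signs $e_1,\dots,e_q$, and put $e_{q+1}=0$. Let $J_k$ be the block starting at $j_k$. By (1), its value is
$$|J_k|^{-1}\Big\{\sum_{i\in J_k}A_i-r(e_k-e_{k+1})\Big\}.$$
Any indices before $j_1$ have value $1/2$. Each of the finitely many sign patterns thus gives an affine formula, valid on an interval of $r$. At an upward jump, the right-hand block has nonpositive derivative and the left-hand block has nonnegative derivative. Downward jumps are symmetric. Together with continuity, this proves (i).

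Let $a_k$ be the mean of $\omega_i(g_i-p_i)$ over $J_k$, and put $a_0=0$. The derivative in (ii) equals
$$-2\sum_k(e_k-e_{k+1})a_k=-2\sum_ke_k(a_k-a_{k-1}).$$
For $k\ge2$, we have $a_k-a_{k-1}=\omega_{j_k}\Delta_{j_k}+O\{(|J_k|+|J_{k-1}|)/m\}$. The term $k=1$ is bounded, and summing proves (ii). ∎

Put $r_*=m^{0.32}$ and $\ell=\lceil r^2\log^2m\rceil$.

**Lemma S2.** *On $E_0$, for all $r\in[r_0,r_*]$:*

*(i) $c\le g_i\le1-c$ and $|g_i-p_i|\le C(r^{-1}+i^{-1/2})\log m$ for all $i\ge1$;*

*(ii) any $5\ell$ consecutive indices contain at most $r\log^Cm$ knots, and the sum of $|\Delta_j|$ over them is at most $\log^Cm$.*

*Proof.* (i) Let $q=\lceil r^2\rceil$, so that $q/m\le2/r$. By (1), the mean of $g$ over any $q$ consecutive indices within distance $q$ of $i$ is at most $p_i+C_1r^{-1}\log m$.

Suppose that $g_i$ exceeds this bound. Let $[a,a']\subset[1,m]$ be the maximal run containing $i$ on which $g\ge g_i$. Its length $k$ is then at most $2q$, and
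$$g_i-p_i\le3(k^{-1}\log m)^{1/2}-k^{-1}(R_a-R_{a'+1})+C/r .$$
Here $R_{a'+1}=-r$, unless $a'=m$, in which case it is zero.

If $a>1$ or $g_i>1/2$, then $R_a=r$. Maximizing over $k$ gives $g_i-p_i\le Cr^{-1}\log m$. Otherwise $a=1$, $g_i\le1/2$, $i\le k=a'<m$, and $R_a-R_{a'+1}\ge0$. Then $g_i-p_i\le3(i^{-1}\log m)^{1/2}+C/r$. This proves both upper bounds, and the lower bounds are symmetric.

(ii) A block of length $k$ between jumps of opposite signs has $|\sum(A_i-g_i)|=2r$. By (i), $2r\le C(k^{1/2}+k/r)\log m$, so $k\ge cr^2/\log^2m$. The given indices therefore meet $O(\log^4m)$ such blocks. Since $g$ is monotone between them, this bounds the sum of the jumps.

To count knots we use Jarník's (1926) argument for convex lattice polygons. A block between jumps of equal signs has $\sum(A_i-g_i)=0$, so its value is an integer divided by its length. Consider $u+1$ consecutive such blocks, with lengths $k_0,\dots,k_u$ summing to $L\le5\ell$, and let $D$ be the range of their values. The values are strictly monotone, so $\sum_a(k_{a-1}k_a)^{-1}\le D$. Hölder's inequality gives
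$$u=\sum_{a=1}^u(k_{a-1}k_a)^{-1/3}k_{a-1}^{1/3}k_a^{1/3}\le(DL^2)^{1/3}.$$
If the blocks lie in one dyadic range $[2^d,2^{d+1})$, then (i) gives $D\le C(r^{-1}+L^{-1/2})\log m+CL/m$. Hence $u\le r\log^Cm$. Summing over monotone stretches and dyadic ranges, and adding the blocks at their ends, completes the proof. ∎

### S1.3 Knots as extrema of a random walk

Say that a walk started at zero *succeeds* if it reaches $[2r,\infty)$ without first becoming negative. For an index $j\ge2$ and a level $\theta$, the *forward* walk has steps $A_j-\theta,A_{j+1}-\theta,\dots$. The *backward* walk has steps $\theta-A_{j-1},\theta-A_{j-2},\dots$. Joint success is a discrete version of the $h$-minima of Neveu and Pitman (1989), which Schertzer (2018) used for the Brownian taut string.

**Lemma S3.** *For every $r>0$, if both walks succeed, then $g_{j-1}\le\theta\le g_j$. Conversely, if $g_{j-1}<\theta<g_j$, then neither walk becomes negative before reaching $[2r,\infty)$.*

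*Proof.* Put
$$U_l=\sum_{i\le l}(A_i-\theta)-\sum_{i<j}(A_i-\theta),\qquad \tilde U_l=U_l+R_{l+1}.$$
Then $\tilde U_l-\tilde U_{l-1}=g_l-\theta$.

If both walks succeed, there are $a<j-1<a'$ with $U\ge0$ on $[a,a']$ and $U_a,U_{a'}\ge2r$. Thus $\tilde U_a,\tilde U_{a'}\ge r$. Suppose the minimum of $\tilde U$ on $[a,a']$ is below $r$. Its leftmost minimizer $l$ is interior and satisfies $g_l<\theta\le g_{l+1}$. Then $R_{l+1}=r$, so $\tilde U_l\ge r$, a contradiction. Since $\tilde U_{j-1}=R_j\le r$, the index $j-1$ is a minimizer. Hence $g_{j-1}\le\theta\le g_j$.

Conversely, let $g_{j-1}<\theta<g_j$, and let $[j,a']$ be the maximal run on which $g>\theta$. On this run,
$$U_l>R_j-R_{l+1}=r-R_{l+1}\ge0.$$
Either $a'=m$, or $R_{a'+1}=-r$ and $U_{a'}>2r$. The backward walk is treated in the same way. ∎

**Lemma S4.** *Consider a doubly infinite independent Bernoulli$(p)$ sequence, and write $\sigma^2=p(1-p)$. Let $\Lambda$ be the length of the set of $\theta$ for which both walks at a fixed index succeed. Then $r^2\Pr(\Lambda>0)$ and $r^3E\Lambda$ are bounded, uniformly over $r\ge1$ and $p$ in a compact subset of $(0,1)$. For irrational $p$, as $r\to\infty$,*
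$$r^2\Pr(\Lambda>0)\to\kappa\sigma^2,\qquad r^3E\Lambda\to\kappa\sigma^4/2 .$$

*Proof.* Write $\theta=p+\sigma^2u/r$. Let $\alpha_r(u)$ and $\bar\alpha_r(u)$ be $r$ times the forward and backward success probabilities. The two success sets are independent half-lines in $\theta$, so
$$r^2\Pr(\Lambda>0)=\int\alpha_r(u+)\,d\bar\alpha_r(u),\qquad r^3E\Lambda=\sigma^2\int\alpha_r\bar\alpha_r\,du . \tag{S1}$$

*Bounds.* Let $X$ be the value of the forward walk when it leaves $[0,2r)$. For $\theta\in(0,1)$, failure implies $X\ge-1$.

If $\theta>p$, put $\gamma=8(\theta-p)$. Hoeffding's lemma gives $Ee^{\gamma(A-\theta)}\le1$. Optional stopping gives $Ee^{\gamma X}\le1$, so the success probability is at most $\gamma/(e^{2\gamma r}-1)$.

If $\theta<p$, put $\gamma=C(p-\theta)$, with $C$ so large that $Ee^{-\gamma(A-\theta)}\ge1$ whenever $\gamma<1$. Then $Ee^{-\gamma X}\ge1$, so the success probability is at most
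$$\gamma/(1-e^{-2\gamma r})\le\gamma+1/(2r).$$
This bound is trivial for $\gamma\ge1$, and success is impossible for $\theta\ge1$. By symmetry,
$$\alpha_r(u)+\bar\alpha_r(-u)\le C(1+|u|)e^{-c\max(u,0)}.$$
By monotonicity, the interval $[k,k+1]$ contributes at most $C(1+k^2)e^{-c|k|}$ to either integral in (S1). This proves boundedness and controls the tails.

*Limits.* Let $p$ be irrational. The centred walk with steps $A_i-p$ never returns exactly to zero. Let $c_+$ be the mean of its first positive value, and $-c_-$ the mean of its first negative value.

For a centred random walk $U_k$ with step variance $\sigma^2<\infty$, the first positive value has mean
$$2^{-1/2}\sigma\exp\Big[\sum_{k\ge1}k^{-1}\{\tfrac12-\Pr(U_k>0)\}\Big],$$
and the series converges (Feller, 1971, Section XVIII.5). Applying this to our walk and its negative gives $c_+c_-=\sigma^2/2$.

Fix $u\neq0$. The equation $Ee^{\gamma(A-\theta)}=1$ has a root $\gamma=\{2u+o(1)\}/r$. Optional stopping gives
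$$0=E(e^{\gamma X}-1)=r^{-1}\alpha_r(u)\{e^{4u}-1+o(1)\}+\gamma E(X;X<0)+O(r^{-2}).$$
After time zero, the centred walk is strictly positive until it first becomes negative. For all large $r$, almost every path of the forward walk therefore fails at that same step. Bounded convergence gives $E(X;X<0)\to-c_-$. Treating the backward walk in the same way, we obtain
$$\alpha_r(u)\to c_-\chi(u),\qquad\bar\alpha_r(u)\to c_+\chi(-u),\qquad\chi(u)=\frac{2u}{e^{4u}-1}=u\coth2u-u .$$
The convergence is locally uniform, because the functions are monotone and the limits are continuous.

We have $\chi(u)\chi(-u)=u^2/\sinh^22u$. The even part of $\chi(u)\frac d{du}\chi(-u)$ is $2u^2/\sinh^22u$. Since $\int_{\mathbb R}u^2/\sinh^2(2u)\,du=\pi^2/24$, the result follows from (S1). ∎

### S1.4 Completion of the proof

Fix a sequence $r\in[r_0,r_*]$ and a nonnegative Lipschitz function $\omega$.

*Localization.* Let $E_1$ be the event that, on every stretch of $\ell$ observations and for every $\theta$, the partial sums of $A_i-\theta$ have range greater than $2r$.

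Divide a stretch into disjoint pairs of groups of $\lceil r^2\rceil$ consecutive observations. If the range is at most $2r$ for some $\theta$, then the two treatment totals in each pair differ by at most $4r$. By the Berry–Esseen theorem, each pair does so with probability at most $1-c$. Hence $\Pr(E_1^c)\le m\exp(-c\log^2m)$.

For $\ell<j\le m-\ell$, let $\Lambda_j^+\le1$ be the length of the set of $\theta$ for which both walks succeed within $\ell$ steps. Define $\Lambda_j^-$ in the same way from $1-A$. Put
$$X_j=1(\Lambda_j^+>0)+1(\Lambda_j^->0),\qquad X_j'=\Lambda_j^++\Lambda_j^- .$$
These variables depend on only $2\ell$ observations. On $E_1$, Lemma S3 gives $X_j=1(\Delta_j\ne0)$ and $X'_j=|\Delta_j|$.

*Means.* For $j=\lceil mw\rceil$, compare those $2\ell$ observations with independent Bernoulli$\{G_0(w)\}$ variables. Over this window,
$$\sum_i\{p_i-G_0(w)\}^2\le C\ell^3/m^2\le m^{-0.07}.$$
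Each term of the log-likelihood ratio is $O(|p_i-G_0(w)|)$, and its mean under either law is $O(|p_i-G_0(w)|^2)$. By Hoeffding's inequality, the log-likelihood ratio is at most $m^{-0.01}$ in absolute value, except with probability $O(m^{-10})$ under either law.

The expectations of $X_j$ and $X_j'$ under the two laws thus agree up to a factor $1+o(1)$ and an additive $O(m^{-10})$. The localization bound removes the restriction to $\ell$ steps at the same additive cost. By Assumption 1, $G_0(w)$ is irrational for almost every $w$. Lemma S4 and dominated convergence now give
$$\frac{r^2}mE\sum_j\omega_jX_j\to2\kappa\int\omega\sigma^2,\qquad\frac{r^3}mE\sum_j\omega_jX_j'\to\kappa\int\omega\sigma^4 .$$

*Variances.* Apply Lemma S2(ii) on $E_0\cap E_1$ to get
$$\operatorname{var}\sum_j\omega_jX_j\le C\sum_jE\Big(X_j\sum_{|k-j|\le2\ell}X_k\Big)\le\frac mr\log^Cm .$$
In the same way, $\operatorname{var}\sum_j\omega_jX'_j\le mr^{-3}\log^Cm$. After normalization, both variances are at most $r^3m^{-1}\log^Cm\le m^{-0.03}$. The omitted boundary indices contribute at most $m^{-0.03}$ to either normalized sum, again by Lemma S2(ii).

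Apply Chebyshev's inequality on a geometric grid of $r$ with ratio $1+1/\log m$, and interpolate by Lemma S1(i). This proves (3) and (4) with weights $\omega_j$, uniformly on $[r_0,r_*]$.

*Squared error.* For $r\in[r_0,r_1]$, integrate Lemma S1(ii) from $r$ to $r_*$. By Lemma S2(i), the sum of squares at $r_*$ is $O(mr_*^{-2}\log^2m)$. Both this and the accumulated error $O(r_*)$ are $o(m/r^2)$. Hence
$$\sum_i\omega_i(g_i-p_i)^2=\frac m{r^2}\Big\{\kappa\int\omega\sigma^4+o_p(1)\Big\}.$$

Since $\max_j|W_j-j/m|=O_p(m^{-1/2})=o_p(1/r)$, we may replace $p_j$ by $G_0(W_j)$. Bracketing $f1_I$ between Lipschitz functions gives (3)–(5) as stated. The convergence is uniform in $I$ because the limit measures have no atoms.

Finally, Lemma S2 gives $|\beta_j|=\{1+o(1)\}|\Delta_j|/\sigma^2(j/m)$ for $j>\ell$, and $\sum_{j\le\ell}|\beta_j|\le\log^Cm$. The limit for $\lambda(r)$ follows from (4). ∎

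*Remark.* Within a block, the partial sums of $A_i-g_i$ have range at most $2r$. On $E_1$, every block is therefore shorter than $\ell$. Taking $r=r_1$ and using Lemma S1(i), the largest gap between knot locations is $O_p(n^{-0.38}\log^2n)$, uniformly over $r\le r_1$.

## S2 Proof of Theorem 1

Fix a split, abbreviate its distributions to $P^0$ and $P^1$, and let $h=G-G_0$, where $G$ has multiplier $r$. Write $X\approx X'$ if
$$|X-X'|\le Cn^{-1/2}(\log n)\sup_I|h|+o_p(n^{-1/2}),$$
uniformly over $r\in(0,m]$ and intervals $I$.

**Lemma S5.** *Let $k$ be càdlàg with bounded variation. Let $\xi(O,g)$ be uniformly Lipschitz in $g$, with $\xi\{O,G_0(W)\}=0$. Then*

*(i) $(P^0-P_0)1_Ikh^q\approx0$ for $q=1,2$;*

*(ii) $(P^1-P_0)1_I\xi(O,G)\approx0$;*

*(iii) $P^01_IA(Y-Q_0)\xi(O,G)\approx0$, if $\xi$ does not involve $Y$.*

*Proof.* By Lemma S1(i), rounding $r$ to a grid of spacing $1/n$ costs $O(1/n)$. Shrinking $I$ so that its endpoints lie on such a grid, or on cell boundaries, costs $O_p(n^{-1}\log n)$. Only polynomially many cases remain.

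Parts (ii) and (iii) then follow from Hoeffding's inequality and a union bound. For (ii), condition on the training sample. For (iii), condition on its covariates and treatments.

For (i), write $h=(g_i-p_i)+\zeta$ on cell $i$. Here $\zeta=G_0\circ F_m-G_0+O(1/m)$, and $F_m$ is the training distribution function. The process $m^{1/2}\zeta$ converges weakly, in the uniform norm, to a continuous process. Approximating it by step functions on a fixed partition and applying the Glivenko–Cantelli theorem gives
$$\sup_I|(P^0-P_0)1_Ik\zeta|=o_p(n^{-1/2}).$$
For $q=2$, the terms containing $\zeta$ are negligible because $\|\zeta\|_\infty=O_p(n^{-1/2})$. We may thus replace $h^q$ by $(g_i-p_i)^q$.

We may also replace $k$ by $k(i/m)$ on cell $i$. This moves its argument by $O_p(n^{-1/2})$, uniformly. By bounded variation, it changes $k$ by $O_p(n^{-1/2})$ in both $L_1(P_0)$ and $L_1(P^0)$.

What remains is $\sum_ia_i(m^{-1}-D_i)$, where $a_i=k(i/m)(g_i-p_i)^q$ and the sum runs over the cells in $I$, with lengths $D_i$. Under $\tilde{\mathbb P}$, the $D_i$ are independent of the $a_i$. Represent uniform spacings as independent exponential variables divided by their sum. For a fixed range of indices, Bernstein's inequality then bounds the expression by $Cn^{-1/2}(\log n)\max_i|a_i|$, except with probability $\exp(-c\log^2n)$. A union bound and Section S1.1 finish the proof. ∎

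Let $(F,f)$ be $(Y,Q_0)$ or $(1,1)$. We have the identities
$$\frac{G_0}G-1=-\frac h{G_0}+\frac{h^2}{GG_0},\qquad h=(A-G_0)-(A-G).$$
Whenever $G\ge c$ on $I$, parts (ii) and (i) of Lemma S5 therefore give
$$P^11_I\frac{AF}G\approx P^11_I\frac{AF}{G_0}-P^01_If\Big(\frac A{G_0}-1\Big)+P^01_If\frac{A-G}{G_0}+P_01_I\frac{fh^2}{GG_0}. \tag{S2}$$
By (1) and summation by parts, the third term on the right is $O(r/m)$.

Now let $r\in[r_0,r_1]$. With high probability, $G\ge c$ everywhere and $|h|\le n^{-0.04}$ on $[n^{-3/4},1]$, by Lemma S2. The remaining interval has mass $O_p(n^{-3/4})$ under $P_0$, $P^0$ and $P^1$. Every error denoted by $\approx$ is consequently $o_p(n^{-1/2})$ in this range, as is $r/m$. By Lemma S5(i) and (5), the last term of (S2) is
$$\frac\kappa{r^2}\Big\{\int_If(1-G_0)^2+o_p(1)\Big\}+o_p(n^{-1/2}). \tag{S3}$$

Lemma 1 gives $\lambda(r_1)\asymp m^{0.07}$ and $\lambda(r_0)\asymp m^{0.85}$. Hence every $\lambda\in[n^{0.1},n^{0.8}]$ has its multiplier in $[r_0,r_1]$ in every split, with high probability. In that range of multipliers, $\kappa/r^2=\rho_n(\lambda)\{1+o_p(1)\}$.

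Take $I=[0,1]$ and $F=Y$ in (S2), and average over splits. The training distributions average to $P_n$, as do the validation distributions. This gives the expansion of $\hat\psi^{\rm cf}$.

For $\hat\psi^{\rm tr}$, Lemma S5(iii) gives
$$P^0\frac{AY}G-\psi_0=P^0D^\star+P^0Q_0\frac{A-G}G+o_p(n^{-1/2}).$$
Sum by parts, using $R_j\Delta_j=r|\Delta_j|$ and the bounded variation of $Q_0$. This yields
$$P^0Q_0\frac{A-G}G=-\frac rm\sum_{j\ge2}\frac{Q_0(W_j)|\Delta_j|}{g_{j-1}g_j}+O(r/m).$$
By Lemma S2 and (4), the right side is $-\kappa r^{-2}\{b+o_p(1)\}+o(n^{-1/2})$. Averaging over splits completes the proof. ∎

## S3 Proofs of Theorem 2 and the corollaries

Define
$$Z_{n,v}(x)=n^{1/2}(P^1_{n,v}-P^0_{n,v})\phi_x(A/G_0-1).$$
We have $P^1_{n,v}-P^0_{n,v}=V(V-1)^{-1}(P^1_{n,v}-P_n)$. Hence $\sum_vZ_{n,v}=0$, and Donsker's theorem gives
$$(Z_{n,1},\dots,Z_{n,V},\,n^{1/2}P_nD^\star)\rightsquigarrow(Z_1,\dots,Z_V,\,\nu N). \tag{S4}$$
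The $Z_v$ are contrasts of independent, identically distributed Gaussian fold limits, while $\nu N$ comes from their sum. Thus $N$ is independent of the $Z_v$.

### S3.1 Excluding both ends of the path

**Lemma S6.** *With high probability, every $\lambda>0$ whose multiplier in split $v$ lies outside $[r_0,r_1]$ satisfies*
$$\lambda^{-1}\sum_{j\in\mathcal J_{\lambda,v}}|S_{\lambda,v}(x_j)|\ge n^{-0.24}.$$

*Proof.* Write $S=S_{\lambda,v}$. All bounds below hold with high probability, uniformly in the stated range of $r$.

*Case 1: $r\le r_0$.* By (3) at $r_0$ and Lemma S1(i), at least $cm^{0.9}$ knots lie in $[0,1/2]$. Integrate Lemma S1(ii) from $r$ to $r_0$, with a nonzero weight $0\le\omega\le1$ supported in $[2/3,1]$. With (5), this gives
$$P^0\phi_{1/2}h^2\ge cm^{-0.1}. \tag{S5}$$
Since $G\le1$,
$$1/G\ge1/G_0+(h^2-h)/G_0^2 .$$
The right side is Lipschitz in $G$, so Lemma S5 applies even when $G$ is close to zero. Arguing as for (S2), for $x\le1/2$ we obtain
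$$S(x)\ge P^0\phi_{1/2}h^2-O_p(n^{-1/2}\log n)\ge cm^{-0.1}.$$

Next, (1) implies $g_i\le2r$ whenever $A_i=0$. The cells in $[1/2,1]$ with $A_i=0$ have total length at least $c$, by the law of large numbers under $\tilde{\mathbb P}$. A fraction at least $c$ of the validation units are therefore treated and lie in those cells. Hence $S(x)\ge c/r-1$ for $x\le1/2$. Combining the two lower bounds gives $S(x)\ge cm^{-0.1}/r$.

Comparing the penalized likelihood with its value at $\beta=0$ gives $\lambda\le m/r$. The quantity in the lemma is thus at least $cm^{-0.2}$.

In the two remaining cases, $\lambda\le\lambda(r_1)\le Cm^{0.07}$.

*Case 2: $r\ge m^{0.9}$.* Let $j$ be the last knot. The fit equals $g_m$ on $[x_j,1]$, and $|P^0\phi_{x_j}(A-g_m)|=r/m$. Also,
$$\sup_{x,g\in[0,1]}|(P^1-P^0)\phi_x(A-g)|=O_p(n^{-1/2}).$$
Hence $|S(x_j)|\ge cm^{-0.1}$, and the quantity in the lemma is at least $cm^{-0.17}$.

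*Case 3: $r_1\le r\le m^{0.9}$.* Choose a nondegenerate closed interval $J\subset(0,1)$ on which $|G_0'|\ge c$. We take $G_0'>0$ there, the other sign being symmetric. Put $L=m^{2/3}\log m$.

Let $z$ lie in the middle third of $J$, with $\theta=G_0(z)$ irrational. Put $U_l=\sum_{i\le l}(A_i-\theta)$ and $l_0=\lfloor mz\rfloor$. On $E_0$, for $l/m\in J$,
$$U_l-U_{l_0}\ge c(l-l_0)^2/m-3(|l-l_0|\log m)^{1/2}-C .$$
The minimizer $j-1$ of $U$ over this range is within $L$ of $l_0$. It is unique because $\theta$ is irrational. Moreover, $U$ rises by at least $cm$ on both sides of it.

Both walks at $j$ therefore succeed at all levels near $\theta$, for every $r\le m^{0.9}$. By Lemma S3, $j$ is an upward knot for all such $r$. Call these knots *anchors*. The admissible $z$ are dense, so the anchors cross the middle third of $J$ with gaps of at most $3L$ indices.

Let $i$ lie between two anchors. Its block starts at a knot within $3L$ of $i$, and $g_i$ lies in the jump interval of that knot at $r_1$, by Lemma S1(i). Lemma S2(i) gives $|g_i-p_i|\le Cr_1^{-1}\log m$. Since $R=r$ at every anchor,
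$$|R_i-r|\le C(L\log m)^{1/2}+CLr_1^{-1}\log m\le m^{0.4}.$$

Apply (S2) with $F=1$ and $I=[x,x')$, where $x<x'$ are anchor locations. Summation by parts with $R_i-r$ in place of $R_i$ shows that the third term is $O(m^{-0.6})$. The fourth term is $O(r_1^{-2}\log^2m)$. Uniformly over pairs of anchors, therefore,
$$n^{1/2}\{S(x)-S(x')\}=Z_{n,v}(x)-Z_{n,v}(x')+o_p(1).$$

Fix distinct points $z,z'$ inside the middle third of $J$, and let $\epsilon>0$. By (S4), there are $\delta,\eta>0$ such that, for large $n$ and with probability at least $1-\epsilon$,
$$|Z_{n,v}(x)-Z_{n,v}(x')|\ge\delta\quad\text{whenever }|x-z|\le\eta,\ |x'-z'|\le\eta .$$
Each of the two neighbourhoods contains at least $c\eta m^{1/3}/\log m$ anchors. Pairing them bounds the quantity in the lemma below by
$$c\delta\eta\,m^{1/3-1/2-0.07}/\log m.$$
This eventually exceeds $n^{-0.24}$, and $\epsilon$ is arbitrary. ∎

### S3.2 The cross-validation constraint

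We show that $\lambda_{\rm cv}=o_p(n^{1/4})$. The negative log-likelihood $\mathcal L(G)$ has second derivative at least one in $G$. Hence
$$\mathcal L(G)-\mathcal L(G_0)+(A-G_0)h/\sigma^2\ge h^2/2 .$$
The left side is at most $Ch^2$ when $c\le G\le1-c$.

By Lemma S5 and (5), the cross-validated excess risk at $\lambda=n^{0.1}$ is $o_p(n^{-1/2})$. Fix $\epsilon>0$. For $\lambda\ge\epsilon n^{1/4}$, every multiplier is at most $C_\epsilon n^{1/4}$. The excess risk is then at least $c_\epsilon n^{-1/2}$, uniformly and with high probability. This follows from Lemma S5, together with (5) when $r\ge r_0$ and (S5) when $r\le r_0$. Thus $\lambda_{\rm cv}<\epsilon n^{1/4}$ with high probability.

### S3.3 The limit criterion has a unique minimizer

Put $a_0=\int_0^1H\sigma^2$. Since $\sum_vZ_v=0$, the triangle inequality gives
$$a_0\max(t,T_0-t)\le K(t)\le a_0(T_0+t). \tag{S6}$$
As $T_0>0$ almost surely, $\Gamma$ diverges at zero and at infinity, and so has a minimizer. For uniqueness we use a Gaussian perturbation argument in the spirit of Kim and Pollard (1990).

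For distinct $x,y\in(0,1)$, the variable $Z_v(x)/H(x)-Z_v(y)/H(y)$ is a nondegenerate normal. By Fubini's theorem, almost surely every level set of $Z_v/H$ has Lebesgue measure zero.

Fix $u\ne v$ and a smooth function $k$ with compact support in $(0,1)$. Let $\Gamma_a$ be obtained by replacing $(Z_u,Z_v)$ with $(Z_u+ak,Z_v-ak)$. This corresponds to opposite Cameron–Martin shifts of $B_u$ and $B_v$, so it preserves null sets.

By (S6), the function $a\mapsto\min_t\Gamma_a(t)$ is locally Lipschitz, and hence differentiable almost everywhere. Fubini's theorem and the preservation of null sets show that it is almost surely differentiable at zero. For any minimizer $t$ of $\Gamma$, its derivative must equal
$$\frac\partial{\partial a}\Gamma_a(t)\Big|_{a=0}=\frac1V\int_0^1k\sigma^2\,t^{-1/2}d_t,\qquad d_t=\operatorname{sgn}(Z_u+tH)-\operatorname{sgn}(Z_v+tH).$$

Apply this to a countable dense family of $k$. If $t\ne t'$ were both minimizers, then $t^{-1/2}d_t=t'^{-1/2}d_{t'}$ almost everywhere. Both $d_t$ and $d_{t'}$ take values in $\{0,\pm2\}$ almost everywhere, so both must vanish.

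This holds for every pair $u,v$, so the functions $Z_v+tH$ have a common sign almost everywhere. Their sum is positive, which forces $Z_1\ge-tH$ on $[0,1]$. But $s(x)$ and $H(x)$ are both of order $1-x$ as $x\uparrow1$, so this contradicts the law of the iterated logarithm.

### S3.4 Proof of Theorem 2

Consider those $\lambda$ whose multipliers lie in $[r_0,r_1]$ in every split, and put $t=n^{1/2}\rho_n(\lambda)$. By (S2) and (S3), uniformly in $x$ and $\lambda$,
$$n^{1/2}S_{\lambda,v}(x)=Z_{n,v}(x)+tH(x)+(1+t)\,o_p(1).$$
By (3), the counting measure of the knots, divided by $2m\rho_n(\lambda)$, converges weakly in probability to $\sigma^2(x)\,dx$, uniformly in $\lambda$. The functions $|Z_{n,v}+tH|/(1+t)$ are bounded in probability and asymptotically equicontinuous, uniformly in $t$. Therefore
$$M_n(\lambda)=\frac{2\kappa^{1/2}}{\bar\sigma^2}\,n^{-1/4}\big\{\Gamma_n(t)+(t^{-1/2}+t^{1/2})\,o_p(1)\big\}, \tag{S7}$$
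where $\Gamma_n$ is $\Gamma$ with $Z_{n,v}$ in place of $Z_v$.

Inequality (S6) also holds for $\Gamma_n$. It gives $\Gamma_n(t)\ge c_n(t^{-1/2}+t^{1/2})$, with $1/c_n=O_p(1)$.

By Section S3.2, any fixed compact set of $t\in(0,\infty)$ satisfies the constraint $\lambda\ge\lambda_{\rm cv}$ with high probability. At $t=1$, the criterion is $O_p(n^{-1/4})$. Lemma S6 therefore confines the minimization to the range covered by (S7), with or without the constraint. The criterion is lower semicontinuous, because a nonzero coefficient remains nonzero nearby, so a minimizer exists with high probability.

The lower bound on $\Gamma_n$ shows that $t_n=n^{1/2}\rho_n(\lambda_n)$ is tight in $(0,\infty)$. By (S7), it minimizes $\Gamma_n$ up to $o_p(1)$. The argmin continuous mapping theorem, with (S4) and Section S3.3, gives
$$(t_n,\ n^{1/2}P_nD^\star)\rightsquigarrow(T,\ \nu N).$$
By the definition of $\rho_n$,
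$$n^{-1/4}\lambda_n=(m/n)\,\bar\sigma^2\kappa^{-1/2}t_n^{3/2}.$$
By Theorem 1,
$$n^{1/2}\{\hat\psi^{\rm cf}(\lambda_n)-\psi_0\}=n^{1/2}P_nD^\star+bt_n+o_p(1).$$
This proves the theorem. ∎

*Remark.* The result for $\lambda\ge\lambda_{\rm cv}$ is unchanged if the intercept is omitted from the sum in (2). That term is needed only in Case 2 of Lemma S6, and only when all $V$ fits are constant. Such fits have excess risk bounded away from zero, by the inequality in Section S3.2. With high probability they do not occur at $\lambda_{\rm cv}$, nor, by Lemma S1(i), at any larger bound.

### S3.5 Proofs of the corollaries

By (S6), $\Gamma(T)\le\Gamma(T_0)\le2a_0T_0^{1/2}$. With $z=T/T_0$, the lower bounds in (S6) give $z^{1/2}\le2$ and $z^{-1/2}-z^{1/2}\le2$. Hence $1/6\le z\le4$.

Since $T_0$ is unbounded, $T$ is nondegenerate. Being positive, it is not normal. By Cramér's theorem, a sum of two independent variables is normal only if both are, so $\nu N+bT$ is not normal.

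For critical value $q$, the limiting coverage is
$$E\{\Phi(q-bT/\nu)-\Phi(-q-bT/\nu)\}<2\Phi(q)-1.$$
This proves Corollary 1(i). As $V\to\infty$, the law of large numbers shows that $V^{-1/2}T_0$ converges in probability to a positive constant, which gives (ii). Replacing $Y$ by $Y+y$ leaves $T$ and $\nu$ unchanged and replaces $b$ by $b+yH(0)$, which gives (iii).

For Corollary 2, average the two expansions in Theorem 1. The remainder is $\rho_n(\lambda)\,o_p(1)+o_p(n^{-1/2})$, which is $o_p(n^{-1/2})$ when $\lambda=O_p(n^{1/4})$. By Theorem 2, $\lambda_n$ satisfies the stated conditions. ∎
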